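# Restricted Chase Termination for Existential Rules: a Dichotomy for Bounded Rule Sets with Multi-Atom Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of existential rules is $d$-bounded under the restricted chase if no derivation, from any database and in any order of rule applications, creates a null of depth greater than $d$. Such sets terminate on all instances. We determine for which constant-free rule heads this property is decidable. The answer depends on a decidable property of a head, which we call having a *lock*. We define a hierarchy of decidable classes of terminating rule sets, with no restriction on bodies or heads, whose union contains every skolem-terminating set. Among rule sets without locks, level $d$ consists of exactly the $d$-bounded sets, and a computable finite family of critical databases suffices. Membership is 2ExpTime-complete for each fixed $d\ge4$, and 3ExpTime-complete when $d$ is given in unary. Conversely, let $H$ be any constant-free head with a lock. For sets made of single-head rules and one rule with head $H$, 4-boundedness is undecidable, and no recursively enumerable sufficient condition for termination covers all the 4-bounded ones. Such a head can have as few as two atoms.

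**Keywords:** Existential Rules, Restricted Chase, Termination Analysis, Critical Databases, Complexity

## 1 Introduction

Existential rules are used to express ontologies and data exchange mappings. Queries over such rules can be answered with the *chase*, which extends a database until all rules hold, inventing *nulls* for existential variables (Fagin et al. 2005). The *restricted* chase applies a rule only if its head is not yet satisfied. For example, the rule
$$E(x,y)\to\exists z\ E(y,z),E(z,y)$$
has an infinite skolem chase on $\{E(a,b)\}$. The restricted chase never applies it with a null in the place of $y$, because each null satisfies the head as soon as it is created.

For the skolem chase, termination on all databases reduces to termination on one *critical database* (Marnette 2009). That reduction fails for the restricted chase. Karimi, Zhang and You (2020) therefore attach critical databases to each finite path of rules, and test cyclic paths of bounded length to obtain their hierarchy of $k$-safe rule sets. They also extend the *bounded* rule sets of Zhang et al. (2015), in which the depth of nulls is bounded independently of the database, to the restricted chase. Their test for boundedness is claimed to be complete only for rules with one head atom.

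The difficulty is that a null of small depth can require an arbitrarily long derivation, because rules without existential variables may be recursive. We ask when finitely many databases can account for all of these derivations, and answer the question for every constant-free head. Our contributions are the following.

1. We define classes $\mathsf{DS}_0\subseteq\mathsf{DS}_1\subseteq\cdots$ of terminating rule sets, which together contain all skolem-terminating sets. A *lock-free* rule set is in $\mathsf{DS}_d$ if and only if it is $d$-bounded (Proposition 3). Lock-free heads include single atoms, Datalog heads, heads with at most one frontier variable, and heads whose only existential variable occurs in every atom.
2. For arbitrary rules, membership in $\mathsf{DS}_d$ is decidable and is determined by the databases below a computable size (Theorem 7).
3. Lock-freeness cannot be weakened. Adding one rule with any given constant-free head that has a lock to single-head rules makes 4-boundedness undecidable. No sound recursively enumerable termination criterion then covers all 4-bounded sets (Theorem 9).
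4. Membership in $\mathsf{DS}_d$ is 2ExpTime-complete for fixed $d\ge 4$, and 3ExpTime-complete for unary $d$ (Theorem 10). Thus, for each fixed $d\ge4$ and each family of constant-free heads that includes the single atoms, $d$-boundedness is either 2ExpTime-complete or $\Pi^0_1$-complete (Corollary 11).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 introduces locks and the hierarchy. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 compares the hierarchy with $k$-safety, and Section 8 concludes.

## 2 Preliminaries

An *instance* is a set of atoms over constants and nulls. A *database* is a finite instance without nulls. A *rule* $r$ has the form $body(r)\to\exists\mathbf z\ head(r)$, where body and head are nonempty finite sets of atoms over variables and constants. The variables $\mathbf z$ are *existential*. The other head variables occur in the body and form the *frontier*. A head is always taken together with this division of its variables. A rule is *single-head* if its head has one atom, and *Datalog* if $\mathbf z$ is empty.

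Rule sets are finite, and $\|R\|$ is the number of symbols of $R$. We put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

A *match* of a set of atoms $Q$ in an instance $I$ is a map $g$ on the variables of $Q$ with $g(Q)\subseteq I$. A match leaves constants and nulls fixed.

### 2.1 Chase Variants and Bounded Rule Sets

A *trigger* on $I$ is a pair $(r,h)$, where $h$ is a match of $body(r)$ in $I$. For $K\subseteq head(r)$, the set $h(K)$ retains its existential variables. The trigger is *active* if $h(head(r))$ has no match in $I$. Applying it adds $h(head(r))$ to $I$, with distinct fresh nulls for the existential variables.

A *derivation* is a sequence of applications of active triggers that starts from a database. It is *fair* if every trigger that arises is eventually inactive. The class $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ consists of the rule sets that have no infinite fair derivation.

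Constants have *depth* 0. A null created by $(r,h)$ has depth one more than the largest depth of $h(x)$ for $x$ in the frontier, and depth 1 if the frontier is empty.

**Definition 1.** A rule set is *$d$-bounded* if no derivation creates a null of depth greater than $d$. We write $\mathcal B^{res}_d$ for this class. We write $\mathcal B^{sk}_d$ for the class of rule sets whose skolem chase, on every database, contains only terms of nesting depth at most $d$.

Fairness plays no role in this definition, since every finite derivation extends to a fair one. For a function $\delta$, a set $R$ is *$\delta$-bounded* if it is $\delta(\|R\|)$-bounded. Every rule set whose skolem chase terminates on all databases lies in some $\mathcal B^{sk}_d$ (Marnette 2009; Zhang et al. 2015, Proposition 1).

### 2.2 A Concrete Example

**Example 1.** Compare the following rules. The first comes from the access policy of Karimi et al. (2020).
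$$\begin{aligned}
r_1:&\quad \mathrm{HasKey}(x,y)\to\exists u\ \mathrm{Enters}(x,u),\mathrm{KeyOpens}(y,u)\\
r_2:&\quad \mathrm{Request}(x,y)\to\exists u\ \mathrm{Taken}(x),\mathrm{Ticket}(y,u)
\end{aligned}$$
Applying $r_1$ to one pair of terms does not satisfy its head for any other pair.

Now take the database with atoms $\mathrm{Request}(a,b_i)$ and $\mathrm{Ticket}(b_i,o)$ for $1\le i\le m$. All $m$ triggers of $r_2$ are active, and applying any one of them disables the rest. So exactly one $b_i$ receives a null as a ticket. The rule chooses one value for $a$ and leaves a record of its choice. Locks formalize this behavior.

## 3 Previous Development and Related Work

Membership in $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ is $\Pi^1_1$-complete (Carral et al. 2025). It is decidable for single-head guarded and sticky rules (Gogacz et al. 2020) and for multi-head linear rules (Gerlach et al. 2025). These results restrict rule bodies, which we leave arbitrary. Heads cannot simply be normalized, since the usual decompositions can change restricted chase termination (Carral et al. 2022).

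*Acyclicity conditions* for the skolem chase are surveyed by Cuenca Grau et al. (2013). Sufficient conditions for the restricted chase include the T-hierarchy (Meier et al. 2009). The condition RMFA (Carral et al. 2017) and the criteria of Hanisch and Krötzsch (2024) concern derivations that give priority to Datalog rules. We consider all orders of application.

*Boundedness of derivation depth* by a given $k$ is decidable for the restricted chase (Delivorias et al. 2021). That measure counts Datalog steps, so it excludes even transitive closure. Bourhis et al. (2019) relate it to the depth of nulls for the oblivious and skolem chase.

The closest work is that of Karimi et al. (2020), whose arXiv numbering we use. Their Theorems 1 and 2 give critical databases for a single path, and their Theorem 5 states that $k$-safe sets terminate. Their Proposition 9 gives a test for $\delta$-boundedness, stated to be sound in general and complete for single-head rules. Our proofs do not use these results. Section 7 explains two points on which they need correction.

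Several of our tools are borrowed. Unfolding a derivation into a proof tree and tracking partial matches with a tree automaton comes from work on Datalog containment (Chaudhuri and Vardi 1997). Proposition 2 uses the minimal-retract argument for cores (Hell and Nešetřil 1992), and our blocks are connected subsets of the *pieces* of Baget et al. (2011).

For the lower bounds, we encode grammars in Datalog as in Shmueli (1993) and build a doubly exponential order as in Calì et al. (2012). That recursion combined with keys causes undecidability is known from Calvanese and Rosati (2003). Placing atoms so as to disable later triggers is related to the emergency brake of Krötzsch et al. (2019).

## 4 Finite Restricted Chase by Lock-Freeness

### 4.1 Locks

A *block* of a head $H$ is a nonempty subset of $H$ that is connected, where two atoms are adjacent if they share an existential variable. An *anchor* of $H$ is a frontier variable that occurs in some atom together with an existential variable. For a set of atoms $Q$, let $Q^\bullet$ be obtained by replacing its variables with distinct fresh constants.

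**Definition 2 (Lock).** A *lock* of $H$ is a triple $(h,I,K)$, where $h$ maps the frontier to constants, $I$ is a database and $K$ is a block, such that:

- **(L1)** $h(H)$ has no match in $I$;
- **(L2)** $h(H)$ has a match in $I\cup h(K)^\bullet$;
- **(L3)** $K$ contains a frontier variable, and there is an anchor $y$ such that $h(y)$ does not occur in $h(K)$.

A rule has a lock if its head does. A head, rule or rule set without locks is *lock-free*.

Conditions (L1) and (L2) imply that $h(K)$ has no match in $I$. Otherwise we could compose it with the match in (L2).

**Example 2.** The rule $r_2$ has a lock: take $h=\{x/a,y/b\}$, $I=\{\mathrm{Ticket}(b,o)\}$ and $K=\{\mathrm{Taken}(x)\}$. A connected head can also have a lock. For $\exists u,v\ E(x,u),E(v,u),F(v,y)$, take the same $h$, with $I=\{F(a,b)\}$ and $K=\{E(x,u)\}$.

**Proposition 1.** *Whether a head $H$ has a lock is decidable in exponential time. It has none if*

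1. *every atom that contains a frontier variable contains all anchors, or*
2. *$H$ has exactly one existential variable, and it occurs in every atom.*

*Proof.* In a lock, $I$ can be reduced to the at most $|H|$ atoms used by the match in (L2). This leaves exponentially many candidates up to renaming, and each can be checked in exponential time.

In case 1, (L3) cannot hold. In case 2, (L1) forces the match in (L2) to send the existential variable to the fresh constant. All of $h(H)$ is then mapped into $h(K)^\bullet$, so (L3) fails. ∎

Case 1 covers single atoms, Datalog heads and heads with at most one frontier variable. Case 2 covers $r_1$.

The next proposition is all that we use about lock-free rules. It finds a part of the head that an application really has to create.

**Proposition 2.** *Let $r$ be lock-free, and let $I'$ result from applying an active trigger $(r,h)$ to a finite instance $I$. There is a block $K$ of $head(r)$ such that:*

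- **(K1)** *every match of $h(K)$ in $I'$ sends all variables to new nulls and all atoms outside $I$;*
- **(K2)** *$K$ has no frontier variable, or $h(y)$ occurs in $h(K)$ for every anchor $y$.*

*Proof.* Put $H=head(r)$. Choose $M\subseteq I'\setminus I$ of least cardinality such that $h(H)$ has a match $\rho$ in $I\cup M$. Since the trigger is active, $M\ne\emptyset$. Let $B$ be a connected component of $M$, where atoms are adjacent if they share a new null. Choosing one preimage in $H$ for each atom of $B$ gives a block $K$.

The new nulls of $B$ do not occur in $I^\circ=I\cup(M\setminus B)$. By minimality, $h(H)$ has no match in $I^\circ$. With nulls read as constants, $(h,I^\circ,K)$ thus satisfies (L1) and (L2). So it violates (L3), which gives (K2).

For (K1), let $g$ be a match of $h(K)$ in $I'$. Identify each existential variable with its new null, so that $g$ and $\rho$ act on new nulls and fix all other terms. Let $e$ agree with $\rho\circ g$ on the new nulls of $B$ and fix every other term.

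Then $e(I\cup M)\subseteq I\cup M$, and $e\circ\rho$ is a match of $h(H)$ in $I\cup e(M)$. Minimality gives $e(M)=M$. Hence $e$ permutes the new nulls of $M$. If $g$ sent a variable to a term that is not a new null, then so would $e$, which is impossible.

Consequently, if $K$ has an existential variable, every atom of $g(h(K))$ contains a new null. Otherwise $h(K)=B$, which is disjoint from $I$. ∎

### 4.2 Depth-Safe Rule Sets

We leave lock-free rules alone, and allow the triggers of a rule with a lock to be applied together. Simultaneous applications of one rule also occur in the 1-parallel chase (Benedikt et al. 2017).

**Definition 3 (Depth-safe rule sets).** A *relaxed derivation* starts from a database, and each of its steps does one of the following:

- it applies one active trigger; or
- for one rule with a lock, it simultaneously applies a nonempty set of triggers that are active on the current instance and differ pairwise on the frontier.

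The class $\mathsf{DS}_d$ consists of the rule sets for which no relaxed derivation creates a null of depth greater than $d$.

**Proposition 3.** *For every $d$, we have $\mathsf{DS}_d\subseteq\mathsf{DS}_{d+1}$ and*
$$\mathcal B^{sk}_d\subseteq\mathsf{DS}_d\subseteq\mathcal B^{res}_d\subseteq\mathsf{CT}^{\mathsf{res}}_{\forall\forall}.$$
*A lock-free rule set is in $\mathsf{DS}_d$ if and only if it is in $\mathcal B^{res}_d$.*

*Proof.* A relaxed derivation never applies a rule twice with the same frontier values. Naming nulls by skolem terms therefore embeds it in the skolem chase and preserves depth. This gives the first displayed inclusion. It also gives the last, since there are finitely many skolem terms of depth at most $d$ over a given database.

The remaining claims follow from the definitions. Every derivation is a relaxed derivation, and for lock-free sets the two notions coincide. ∎

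## 5 Critical Databases for Depth-Safe Rule Sets

We now prove that $\mathsf{DS}_d$ is decidable. Fix an arbitrary rule set $R$ and a bound $d$, and put $n=\|R\|\ge2$. We describe derivations by timed witnesses, show that tree-shaped witnesses suffice, and recognize these by a tree automaton.

### 5.1 Witnesses

For $r\in R$ and $\emptyset\ne K\subseteq head(r)$, let $Y(r,K)$ consist of the frontier variables in $K$ and all anchors of $head(r)$. We define *names* and *keys* together.

- Each constant is a name of *rank* 0.
- A key of $r$ is a tuple $\kappa=(r,K,\ell,t)$, where $1\le\ell\le d+1$ and $t$ maps $Y(r,K)$ to names of rank less than $\ell$.
- For such a key and each existential variable $z$ of $r$, there is a name $z_\kappa$ of rank $\ell$.

Names of positive rank are treated as nulls. Unlike a skolem term, a name may omit part of the frontier. The *constants of* an expression include those nested inside names.

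An *event* is a triple $\sigma=(r,K,h)$, with $r$ and $K$ as above, where $h$ maps the body variables of $r$ to names of rank at most $d$. We require $K=head(r)$ if $r$ has a lock. The *level* $\ell$ of $\sigma$ is one more than the largest rank of a frontier value, or 1 if the frontier is empty. Put
$$key(\sigma)=(r,K,\ell,h|_{Y(r,K)}).$$
The set $out(\sigma)$ is $h(head(r))$ with each existential variable $z$ replaced by $z_{key(\sigma)}$. An event is *deep* if its level is $d+1$ and its rule has an existential variable.

Since keys record all anchors, we have:

$(*)$ Events with the same key instantiate each head atom that has an existential variable in the same way.

**Definition 4 (Witness).** Let $D$ be a database and $S$ a finite set of events, and let $\tau$ assign positive rational times to their keys. Write $\tau(\sigma)$ for $\tau(key(\sigma))$, put
$$J_{<t}=D\cup\bigcup\{out(\sigma):\sigma\in S,\ \tau(\sigma)<t\},$$
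and define $J_{\le t}$ likewise. We call $(D,S,\tau)$ a *witness* if $S$ contains a deep event and:

- **(W1)** $h(body(r))\subseteq J_{<\tau(\sigma)}$ for all $\sigma=(r,K,h)\in S$;
- **(W2)** $h(K)$ has no match in $J_{<\tau(\sigma)}$ for all $\sigma=(r,K,h)\in S$;
- **(W3)** distinct keys with the same time belong to one rule, and this rule has a lock.

**Proposition 4.** *If $(D,S,\tau)$ is a witness, then some relaxed derivation from $D$ creates a null of depth $d+1$.*

*Proof.* A name $z_\kappa$ with $\kappa$ a key of $S$ is not an argument of any atom of $J_{<\tau(\kappa)}$. Indeed, by (W1), an earliest event that outputs this name cannot inherit it from its body, and so has key $\kappa$.

We process the times of $S$ in increasing order. Before time $t$, we maintain a relaxed derivation that ends in an instance $I$ such that:

- $J_{<t}\subseteq I$, with nulls suitably named;
- each term of $J_{<t}$ has depth equal to its rank;
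- some homomorphism $\rho:I\to J_{<t}$ fixes the constants and the terms of $J_{<t}$.

Initially $I=D$. Every event $(r,K,h)$ of time $t$ gives a trigger on $I$, by (W1). This trigger is active, since composing a match of its head with $\rho$ would contradict (W2).

By (W3), all events of time $t$ have the same rule $r$. Suppose that $r$ has a lock. Then $Y(r,K)$ is the whole frontier. We choose one event per key, apply these triggers simultaneously, and name their nulls as in $out$.

Suppose that $r$ is lock-free. Then the events of time $t$ have a single key. We apply one of them and name its nulls as in $out$. We then consider each remaining event $\sigma$ in turn. By $(*)$, an atom of $out(\sigma)$ can be missing only if it comes from a head atom without existential variables.

- If the trigger of $\sigma$ is now inactive, all such atoms are present.
- If it is active, we apply it, which adds these atoms. We extend $\rho$ by sending the null created for $z$ to $z_{key(\sigma)}$.

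In all cases the invariant is preserved. The deep event yields a null of depth $d+1$. ∎

### 5.2 Proof Trees

**Definition 5 (Proof tree).** A *proof tree of width $w$* is a finite rooted tree in which each node $v$ has a *bag* $C_v$ of at most $w$ constants and a label. The label is an event or, at a leaf, an atom $\alpha$ over constants, for which we put $out(\alpha)=\{\alpha\}$. We require:

- **(T1)** $C_v$ contains the constants of $R$, of the label of $v$ and of the label of its parent. The nodes whose bags contain a given constant are connected.
- **(T2)** A node labelled $(r,K,h)$ has one child for each $\alpha\in h(body(r))$, and $\alpha$ is in the output of that child's label.
- **(T3)** The root is labelled by a deep event.

Let $D$ and $S$ be the sets of atoms and events that occur as labels. A *timing* is a map $\tau$ such that $(D,S,\tau)$ is a witness and each event at a child has a smaller time than the event at its parent.

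**Proposition 5.** *If $R\notin\mathsf{DS}_d$, then some proof tree of width $w=(2^n+3)n^{d+2}$ has a timing.*

*Proof.* Take a relaxed derivation $I_0,\dots,I_m$ whose last step is the first to create a null of depth $d+1$.

*Events.* Turn each applied trigger $(r,h)$ into an event $(r,K,h)$. Take $K=head(r)$ if $r$ has a lock, and otherwise take $K$ from Proposition 2. In both cases $h(K)$ has no match before the step and has one after it.

Going through the steps in order, give the nulls the names prescribed by $out$, so that rank equals depth. Events of different steps have different keys, because a key determines $h(K)$. Events of one simultaneous step have different keys, because they differ on the frontier. The naming is therefore injective.

For the same reason, each pair $(r,K)$ in which $K$ has no frontier variable occurs in at most one event. There are at most $2^n$ such events. Let $G$ consist of their constants and those of $R$.

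*The tree.* Put a deep event of the last step at the root. For each body atom of an event, add a child. Label it by the atom if the atom is in $I_0$, and otherwise by an event of an earlier step that outputs it. This gives a finite tree.

Let $O_v$ consist of $G$ and the constants of the labels of $v$ and its parent. A name of rank $\ell$ has at most $n^\ell$ constants, so $|O_v|\le w$.

For each constant $c$, make one copy for each connected component of $\{v:c\in O_v\}$. A constant of $G$ has one component and is its own copy. Let $\iota_v$ map $O_v$ to the copies at $v$, and let $\pi$ map copies back to their originals. Both maps extend to names, atoms, keys and events.

Give $v$ the bag $\iota_v(O_v)$, and replace its label by the image under $\iota_v$, which we call a *lift*. For adjacent nodes $u$ and $v$, the maps $\iota_u$ and $\iota_v$ agree on $O_u\cap O_v$. Hence (T1)–(T3) hold.

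*The timing.* A lift $\kappa$ of a key from step $i$ gets the time $i+\varepsilon_\kappa$. We take $\varepsilon_\kappa=0$ for rules with a lock, and pairwise distinct rationals in $[0,1)$ for all other keys. Then children precede their parents, and (W1) and (W3) hold.

To prove (W2), let $\sigma'=(r,K,h')$ be a lift of an event $\sigma=(r,K,h)$ of step $i$. Suppose that $g$ is a match of $h'(K)$ in $J_{<\tau(\sigma')}$. Then $\pi\circ g$ is a match of $h(K)$ in $I_i$.

If $r$ has a lock, then $\tau(\sigma')=i$. If $K$ has no frontier variable, then $\sigma'$ is the only lift of an event of step $i$, by the choice of $G$. In both cases $\pi\circ g$ is a match in $I_{i-1}$, which is impossible.

In the remaining case, (K1) shows that every atom of $g(h'(K))$ projects outside $I_{i-1}$. Each of these atoms is therefore output by a lift of $\sigma$ whose time is less than $\tau(\sigma')$.

We claim that one such lift $\sigma''=(r,K,h'')$ outputs all of them. This is clear if $K$ has one atom. Otherwise, by (K1), each value $g(z)$ projects to a null created by $\sigma$. A lift of $\sigma$ can output such a name only for an existential variable, so the name determines the key of that lift. As $K$ is connected, all the lifts involved have the same key. The claim now follows from $(*)$.

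Let $y\in Y(r,K)$. By (K2), $h(y)$ is an argument in $h(K)$. So $h'(y)$ is an argument in $h'(K)$, and hence in $out(\sigma'')$. The only argument in $out(\sigma'')$ that projects to $h(y)$ is $h''(y)$. Thus $h'(y)=h''(y)$ for all $y\in Y(r,K)$. It follows that $key(\sigma')=key(\sigma'')$, which contradicts $\tau(\sigma'')<\tau(\sigma')$. ∎

### 5.3 Schedules

A timing is a global object, and a match may spread over distant nodes. We replace both by local data.

A *pattern* is obtained from a nonempty subset of a head of $R$ by replacing some of its variables, possibly none, with names. The *objects* of a node $v$ are the symbol 0 and all keys and patterns whose constants lie in $C_v$. By (T1), the nodes that have a given object are connected.

**Definition 6 (Schedule).** A *schedule* of a proof tree gives each node $v$ a total preorder $\preceq_v$ on its objects, subject to the conditions below. Two objects are *linked* if they are related by the transitive closure of the union of the equivalences of these preorders.

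- **(S1)** The preorders of adjacent nodes agree on their common objects.
- **(S2)** $0\prec_v\kappa$ for every key $\kappa$ of $v$. If $v$ and its parent carry events $\sigma$ and $\sigma'$, then $key(\sigma)\prec_v key(\sigma')$.
- **(S3)** $Q\preceq_v Q[z/t]$ for every pattern $Q$ of $v$, variable $z$ of $Q$ and name $t$ with constants in $C_v$. If $Q$ is partitioned into patterns $Q_1,Q_2$ with no common variable, then $Q\preceq_vQ_1$ or $Q\preceq_vQ_2$.
- **(S4)** If $v$ carries an atom $\alpha$ and $\{\alpha\}$ is a pattern, then $\{\alpha\}\preceq_v0$. If $v$ carries $\sigma=(r,K,h)$, then $\{\alpha\}\preceq_v key(\sigma)\preceq_v h(K)$ for all $\alpha\in out(\sigma)$.
- **(S5)** Distinct linked keys belong to one rule, and this rule has a lock.

**Proposition 6.** *A proof tree has a timing if and only if it has a schedule.*

*Proof.* ($\Rightarrow$) Put $\mu(0)=0$. Let $\mu$ agree with $\tau$ on the keys of $S$, and give the other keys of the tree new, pairwise distinct, positive values. For a pattern $Q$, let $\mu(Q)$ be the least $t\ge0$ such that $Q$ has a match in $J_{\le t}$, or $\infty$ if there is none.

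Order the objects of each node by $\mu$. Conditions (S1)–(S3) are immediate. Condition (S4) follows from (W2), and (S5) follows from (W3).

($\Leftarrow$) Going down from the root, assign rational values $\mu$ to the objects so that $\mu$ induces each $\preceq_v$ and $\mu(0)=0$. At a child, exactly the objects shared with the parent have values already, and these respect its preorder by (S1). By density, its remaining equivalence classes can be given values that have not been used before. Two objects then have the same value if and only if they are linked.

Let $\tau$ be the restriction of $\mu$ to the keys of $S$. By (S2) and (T2), times are positive, children precede parents, and (W1) holds. Condition (S5) gives (W3). By (S4), condition (W2) follows from this claim:

> If a pattern $Q$ is an object of some node and has a match $g$ in $J_{\le t}$, where $t\ge0$, then $\mu(Q)\le t$.

We use induction on the number of atoms plus the number of variables of $Q$. If $Q$ is one atom without variables, apply (S4) at a node that outputs it by time $t$. If $Q$ splits into two parts with no common variable, apply (S3) and the induction hypothesis.

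Otherwise every atom of $Q$ has a variable, and $Q$ is connected through its variables. Let $T_Q$ be the subtree of nodes that have $Q$ as an object. For a variable $z$ of $Q$, let $T_z$ be the subtree of nodes whose bags contain the constants of $g(z)$. A node that outputs $g(\alpha)$, for $\alpha\in Q$, lies in $T_z$ for all variables $z$ of $\alpha$. Hence $U=\bigcup_zT_z$ is nonempty and connected.

Suppose that $T_Q\cap U=\emptyset$. Let $(v,v')$ be the edge that leaves $T_Q$ toward $U$. Each constant of $Q$ occurs in some atom $\alpha\in Q$. It lies in $C_v$ and in the bag of a node of $U$ that outputs $g(\alpha)$, so it lies in $C_{v'}$. This gives $v'\in T_Q$, a contradiction.

So some node lies in $T_Q\cap T_z$ for some $z$. At this node, (S3) and the induction hypothesis give $\mu(Q)\le\mu(Q[z/g(z)])\le t$. ∎

### 5.4 Membership Checking

**Theorem 7.** *For an arbitrary rule set $R$ with $n=\|R\|$, membership in $\mathsf{DS}_d$ is decidable in time $\exp_2(n^{O(d+1)})$. If $R\notin\mathsf{DS}_d$, then a relaxed derivation creates a null of depth $d+1$ from some database with at most $\exp_3(n^{O(d+1)})$ atoms.*

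*In particular, a lock-free rule set is $d$-bounded if and only if no derivation from a database within this size bound exceeds depth $d$.*

*Proof.* First find the rules with locks, by Proposition 1. By Propositions 4–6, $R\notin\mathsf{DS}_d$ if and only if some proof tree of width $w$ has a schedule.

Encode such trees over a pool that consists of the constants of $R$ and $2w$ further constants. Occurrences of a pool constant at two nodes denote the same constant exactly when it lies in every bag on the path between them. All conditions of Definitions 5 and 6, except (S5), can then be checked by looking at a node and its children.

For (S5), recall the values $\mu$ from the proof of Proposition 6, whose construction needs only (S1). They show that linked objects of one node are equivalent at that node. Also, a chain of equivalences can pass from one side of an edge to the other only through an object of both endpoints.

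For an equivalence class $E$ at $v$, define its *tally* as follows. For each rule, count up to 2 the keys that are linked to $E$ and are objects of a descendant of $v$ but not of $v$.

Tallies can be computed bottom-up. Each child that has a class $E'$ meeting $E$ contributes the tally of $E'$ and the keys of $E'$ that are not objects of $v$. No key is counted twice, since the nodes that have it are connected. Condition (S5) holds if and only if, at every node and for every class $E$, the keys in $E$ together with those in its tally number at most one or all belong to one rule with a lock.

We thus obtain a bottom-up tree automaton whose states consist of a bag, a label, a preorder and the tallies.

A name is a term with at most $n^{d+2}$ symbols, over an alphabet of at most $2w+n+n2^n(d+1)$ symbols. So the number of names, labels and objects over the pool is $2^{n^{O(d+1)}}$. The number $s$ of states is therefore at most $\exp_2(n^{O(d+1)})$. A node has at most $n$ children, so emptiness can be decided in time $s^{O(n)}$, which is within the stated bound.

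If the automaton accepts a tree, it accepts one of height at most $s$, which has at most $n^s$ leaves. Propositions 6 and 4 give the required relaxed derivation from the atoms at these leaves. ∎

## 6 Lower Bounds for Bounded Rule Sets

A reduction has to cope with databases that already contain any atoms we might wish to derive. We therefore run each computation in a *session*, and trust only the sessions that are identified by a null.

### 6.1 Sessions and Tests

Let $F$ consist of the following single-head rules.
$$\begin{aligned}
&\text{(F1)}&&\mathrm{Next}(w,s)\to\mathrm{Ses}(s)\\
&\text{(F2)}&&\mathrm{Ask}(s,u,o),\mathrm{Dom}(c)\to\mathrm{Next}(o,c)\\
&\text{(F3)}&&\mathrm{Ask}(s,u,o),\mathrm{Next}(o,c)\to\mathrm{Neq}(s,u,o)\\
&\text{(F4)}&&\mathrm{Goal}(s)\to\exists w\ \mathrm{Neq}(s,w,w)\\
&\text{(F5)}&&\mathrm{Neq}(s,w,w)\to\exists s'\ \mathrm{Next}(w,s')
\end{aligned}$$

A *verifier* is a rule set $V$ that does not mention $\mathrm{Next}$, $\mathrm{Ask}$ or $\mathrm{Neq}$, and has neither $\mathrm{Dom}$ nor $\mathrm{Ses}$ in a head. Its Datalog rules may carry *tests* $u\ne o$. In $F\cup V$, a rule $\varphi,u\ne o_1,\dots,u\ne o_k\to\alpha$ stands for the ordinary rules
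$$\varphi\to\mathrm{Ask}(s,u,o_i)\quad(1\le i\le k),\qquad \varphi,\mathrm{Neq}(s,u,o_1),\dots,\mathrm{Neq}(s,u,o_k)\to\alpha .$$

Some predicates, among them $\mathrm{Ses}$, $\mathrm{Goal}$, $\mathrm{Ask}$ and $\mathrm{Neq}$, are *session predicates*. We require that their first argument in every rule is the variable $s$. We also require that every rule other than (F1) with a session atom in its head has one in its body.

In any derivation, $\mathrm{Dom}$ holds only of constants. It follows by induction that the first argument of every session atom is a constant or a null created by (F5).

A finite derivation is *honest for $s$* if it contains no atom $\mathrm{Neq}(s,t,t)$. In such a derivation, all tests passed in session $s$ are true inequalities.

**Proposition 8.** *Let $V$ be a verifier and $R=F\cup V$.*

1. *Suppose that for no null $s$ does a derivation that is honest for $s$ contain $\mathrm{Goal}(s)$. Then all nulls created by (F4) and (F5), and hence all first arguments of session atoms, have depth at most 2.*
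2. *Suppose that a nonempty database $D$ of $\mathrm{Dom}$-atoms has the following property. Whenever $J\supseteq D\cup\{\mathrm{Ses}(s)\}$ is finite and the null $s$ otherwise occurs in $J$ only in $\mathrm{Next}$-atoms, $\mathrm{Goal}(s)$ can be derived from $J$ by active triggers of $V$ with true tests. Then $R\notin\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$.*

*Proof.* (1) When (F4) is applied to $s$, the derivation so far contains $\mathrm{Goal}(s)$ and is honest for $s$. So $s$ is a constant, and the new null has depth 1.

An atom $\mathrm{Neq}(s,w,w)$ comes from the database, from (F4) or from (F3). In the last case some $\mathrm{Next}(w,c)$ is already present, so (F5) is inactive for $w$. Thus (F5) is applied only to terms of depth at most 1.

(2) Start from $D\cup\{\mathrm{Goal}(c)\}$, for a constant $c$, and apply (F4). We continue in phases. Each phase begins just after (F4) has created a null $w$.

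First go through the finitely many triggers that existed before $w$ was created, and apply each one that is still active. None of them involves $w$, so (F5) remains active for $w$. Apply it, creating $s'$, and then apply (F1).

Next derive $\mathrm{Goal}(s')$ as in the hypothesis, passing each test by means of (F2) and (F3). Since the tests are true, no atom $\mathrm{Neq}(s',t,t)$ arises. So (F4) is active for $s'$, and we apply it to begin the next phase.

The resulting derivation is infinite. It is fair because every trigger is treated in some later phase. ∎

### 6.2 Heads with a Lock

Let $\mathsf{Rules}(H)$ be the class of constant-free rule sets that consist of single-head rules and one rule with head $H$.

**Theorem 9.** *Let $H$ be a constant-free head with a lock. For each $d\ge4$, $d$-boundedness is $\Pi^0_1$-complete on $\mathsf{Rules}(H)$. Moreover, there is no recursively enumerable class $\mathcal C$ with*
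$$\mathsf{Rules}(H)\cap\mathcal B^{res}_4\subseteq\mathcal C\subseteq\mathsf{CT}^{\mathsf{res}}_{\forall\forall}.$$

*Proof.* Membership in $\Pi^0_1$ follows by enumerating databases and finite derivations.

It is $\Pi^0_1$-complete to decide whether two context-free grammars $G_1,G_2$ generate disjoint languages (Bar-Hillel et al. 1961). We take them in Chomsky normal form, without the empty word, over an alphabet $\Sigma$ with $\#\notin\Sigma$. Their nonterminals are disjoint, and their start symbols are $A_1,A_2$. We construct $R\in\mathsf{Rules}(H)$ that is 4-bounded if the languages are disjoint, and is outside $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ otherwise. Both claims follow from this.

*The verifier.* Fix a lock $(h,I,K)$ in which $I$ uses only predicates of $H$, and an anchor $y$ as in (L3). Let $\beta\in H$ contain $y$ and an existential variable $u$. Let $\mathbf x$ and $\mathbf z$ list the frontier and existential variables of $H$.

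Let $\mathbf a$ list the constants of $h(K)$, and let $\mathbf b$ list the other constants of $I\cup h(H)$. Then $\mathbf a$ is nonempty and $h(y)$ belongs to $\mathbf b$. In the rules below, $\mathbf a$ and $\mathbf b$ are read as variables.

For $\lambda\in\Sigma\cup\{\#\}$, let $\varphi_\lambda$ abbreviate $\mathrm{Key}(s,c,\mathbf a),\mathrm{Val}_\lambda(s,c,c',\mathbf b)$. The verifier $V$ contains:
$$\begin{aligned}
&\text{(B1)}&&\mathrm{Ses}(s),\mathrm{Dom}(c)\to\exists\mathbf a\ \mathrm{Key}(s,c,\mathbf a)\\
&\text{(B2)}&&\mathrm{Ses}(s),\mathrm{Dom}(c),\mathrm{Dom}(c')\to\exists\mathbf b\ \mathrm{Val}_\lambda(s,c,c',\mathbf b)\\
&\text{(B3)}&&\varphi_\lambda\to\alpha\qquad\text{for each }\alpha\in I\\
&\text{(B4)}&&\varphi_\lambda,I\to\mathrm{Req}(h(\mathbf x))\\
&\text{(B5)}&&\mathrm{Req}(\mathbf x)\to\exists\mathbf z\ H\\
&\text{(B6)}&&\varphi_\lambda,\ h(\beta),\ u\ne o\text{ for all }o\text{ in }\mathbf a\mathbf b\ \to\ T_\lambda(s,c,c')
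\end{aligned}$$
For each production $A\to BC$ it contains $T_B(s,c,c'),T_C(s,c',c'')\to T_A(s,c,c'')$. For each production $A\to\lambda$ it contains $T_\lambda(s,c,c')\to T_A(s,c,c')$. Its last rule is
$$T_{A_1}(s,c,c_1),T_\#(s,c_1,c_1'),T_{A_2}(s,c,c_2),T_\#(s,c_2,c_2')\to\mathrm{Goal}(s).$$

All auxiliary predicates are distinct from those of $H$. The predicates $\mathrm{Key}$, $\mathrm{Val}_\lambda$, $T_\lambda$ and $T_A$ are session predicates. Put $R=F\cup V$.

*Disjoint languages.* Consider a derivation that is honest for a null $s$. We claim that for each $c$ there is at most one pair $(\lambda,c')$ with $\lambda\in\Sigma\cup\{\#\}$ and $T_\lambda(s,c,c')$.

Atoms $\mathrm{Key}(s,c,\mathbf a)$ come only from (B1), so there is at most one for each $c$. Suppose that (B6) is applied to this atom and to $\mathrm{Val}_\lambda(s,c,c',\mathbf b)$. Let $b$ be the null in $\mathbf b$ that corresponds to $h(y)$. It occurs in no other $\mathrm{Key}$- or $\mathrm{Val}$-atom. Every application of (B3) or (B4) that outputs $b$ therefore uses these same two atoms.

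The atom that matches $h(\beta)$ contains $b$. Since the tests are true, it also contains a term outside $\mathbf a\mathbf b$. So it comes neither from the database nor from (B3), and must come from (B5). That application of (B5) used the unique $\mathrm{Req}$-atom that contains $b$. By (B4), the copy of $I$ on $\mathbf a\mathbf b$ was present at that time.

Two different pairs $(\lambda,c')$ would give two such applications of (B5), with the same $\mathbf a$ and different $\mathbf b$. The earlier one creates a copy of $h(K)^\bullet$ on $\mathbf a$. By (L2), this copy and the later application's copy of $I$ make the later trigger inactive. This proves the claim.

Now $\mathrm{Goal}(s)$ would give two paths from one term $c$, labelled $w_1\#$ and $w_2\#$, with $w_i\in L(G_i)$. By the claim, one label is a prefix of the other, so $w_1=w_2$. This is impossible, and Proposition 8(1) applies.

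Hence, in every derivation, the nulls of (B1) and (B2) have depth at most 3. The same bound holds for all arguments of $\mathrm{Key}$, $\mathrm{Val}_\lambda$ and $\mathrm{Req}$. The nulls of (B5) thus have depth at most 4, and $R$ is 4-bounded.

*A common word.* Let $\lambda_1\cdots\lambda_m$ lie in both languages. Put $\lambda_{m+1}=\#$ and $D=\{\mathrm{Dom}(c_i):0\le i\le m+1\}$. Let $J$ and $s$ be as in Proposition 8(2). For $i=1,\dots,m+1$, apply (B1)–(B6) in order, with $c=c_{i-1}$, $c'=c_i$ and $\lambda=\lambda_i$.

Only the activeness of (B5) needs an argument. At that point, the only atoms over the predicates of $H$ that contain a null of $\mathbf a\mathbf b$ form the new copy of $I$. This copy contains no other terms. The set $h(K)$ is connected and contains a term of $\mathbf a$, so any match of it would lie inside this copy. But $h(K)$ has no match in $I$. Hence (B5) is active.

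The null created for $u$ passes the tests of (B6). The grammar rules then derive $\mathrm{Goal}(s)$, and Proposition 8(2) applies. ∎

On a given database, $d$-boundedness can be checked by a finite search. So Theorem 9 also excludes every computable finite family of critical databases for 4-boundedness on $\mathsf{Rules}(H)$.

### 6.3 Complexity of Membership

**Theorem 10.** *Membership in $\mathsf{DS}_d$ is 2ExpTime-complete for each fixed $d\ge4$. It is 3ExpTime-complete if $d$ is part of the input and is written in unary. Both lower bounds hold for constant-free single-head rules.*

*Proof.* The upper bounds follow from Theorem 7.

Every language in 3ExpTime is accepted by an alternating Turing machine $M$ in space $N=2^{2^m}$, with $m$ polynomial in the input length (Chandra et al. 1981). Write configurations as words of length $N$ over a fixed alphabet $\Gamma$, with the state attached to the scanned cell. We may assume that each non-halting configuration has two successors.

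We construct a single-head verifier $V$ in polynomial time. All its predicates except $\mathrm{Dom}$ are session predicates.

*Positions.* We use $\mathrm{Ses}(s)\to\exists p,q\ \mathrm{Succ}_0(s,p,q)$, and four rules that derive $\mathrm{El}_0(s,p)$, $\mathrm{El}_0(s,q)$, $\mathrm{Min}_0(s,p)$ and $\mathrm{Max}_0(s,q)$ from $\mathrm{Succ}_0(s,p,q)$. For $i<m$ we add:
$$\begin{aligned}
&\mathrm{El}_i(s,p),\mathrm{El}_i(s,q)\to\exists e\ P_i(s,p,q,e)\\
&P_i(s,p,q,e)\to\mathrm{El}_{i+1}(s,e)\\
&P_i(s,p,p,e),\mathrm{Min}_i(s,p)\to\mathrm{Min}_{i+1}(s,e)\qquad\text{(and likewise for Max)}\\
&P_i(s,p,q,e),P_i(s,p,q',e'),\mathrm{Succ}_i(s,q,q')\to\mathrm{Succ}_{i+1}(s,e,e')\\
&P_i(s,p,q,e),P_i(s,p',q',e'),\mathrm{Succ}_i(s,p,p'),\mathrm{Max}_i(s,q),\mathrm{Min}_i(s,q')\to\mathrm{Succ}_{i+1}(s,e,e')
\end{aligned}$$
For a null $s$, there is at most one $\mathrm{Succ}_0$-atom, and each pair $(p,q)$ receives at most one $e$. By induction, the atoms with index $m$ describe part of a linear order on $N$ positions. Exhaustive application yields the whole order.

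*Cell contents.* For each $\gamma\in\Gamma$ we add:
$$\begin{aligned}
&\text{(C1)}&&\mathrm{Dom}(c),\mathrm{El}_m(s,p)\to\mathrm{Mark}_\gamma(s,c,p,s)\\
&\text{(C2)}&&\textstyle\bigwedge_{\gamma'\ne\gamma}\mathrm{Mark}_{\gamma'}(s,c,p,s)\to\exists u\ \mathrm{Mark}_\gamma(s,c,p,u)\\
&\text{(C3)}&&\mathrm{Mark}_\gamma(s,c,p,u),\ u\ne s\to\mathrm{Cell}_\gamma(s,c,p)
\end{aligned}$$
In a derivation that is honest for a null $s$, the atom $\mathrm{Cell}_\gamma(s,c,p)$ requires an application of (C2) for $\gamma$. The body of that application makes (C2) inactive at $(s,c,p)$ for every other letter. So each constant $c$ carries a partial word of length $N$, with at most one letter per position.

Conversely, in a new session we can write any word on $c$. At each position, apply (C1) for the unwanted letters, and then (C2) and (C3) for the wanted one.

*Acceptance.* A deterministic finite automaton $\mathcal A$ over $\Gamma\times\Gamma$ can be run along the order. Let $q_0$ be its initial state and $\Delta$ its transition function. Let $\psi(p)$ abbreviate $\mathrm{Cell}_\gamma(s,c,p),\mathrm{Cell}_{\gamma'}(s,c',p)$. With separate $\mathrm{Run}$ predicates for each automaton, we use:
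$$\begin{aligned}
&\mathrm{Min}_m(s,p),\psi(p)\to\mathrm{Run}_{\Delta(q_0,\gamma,\gamma')}(s,c,c',p)\\
&\mathrm{Run}_q(s,c,c',p),\mathrm{Succ}_m(s,p,p'),\psi(p')\to\mathrm{Run}_{\Delta(q,\gamma,\gamma')}(s,c,c',p')\\
&\mathrm{Run}_q(s,c,c',p),\mathrm{Max}_m(s,p)\to\mathcal A(s,c,c')\qquad(q\text{ final})
\end{aligned}$$
We do this for three automata of polynomial size. The automaton $\mathrm{Init}$ checks that the first word is the initial configuration. For $i=1,2$, the automaton $\mathrm{Step}_i$ checks that the second word is the $i$-th successor of the first.

We derive $\mathrm{Acc}(s,c)$ from $\mathrm{Cell}_\gamma(s,c,p)$ in three cases:

- the letter $\gamma$ carries an accepting state;
- it carries an existential state, and $\mathrm{Step}_i(s,c,c_i),\mathrm{Acc}(s,c_i)$ hold for some $i$;
- it carries a universal state, and these atoms hold for both $i$.

The last rule is $\mathrm{Init}(s,c,c),\mathrm{Acc}(s,c)\to\mathrm{Goal}(s)$.

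*Correctness.* Consider a derivation that is honest for a null $s$. An atom $\mathcal A(s,c,c')$ implies that both words are total and that $\mathcal A$ accepts the pair. By induction, if $\mathrm{Acc}(s,c)$ holds and $c$ carries a configuration, then $M$ accepts from that configuration.

So if $M$ rejects, Proposition 8(1) applies. In every derivation, the arguments of $\mathrm{El}_i$ then have depth at most $i+3$, and the nulls of (C2) have depth at most $m+4$. Hence $F\cup V$ is $(m+4)$-bounded.

If $M$ accepts, take one $\mathrm{Dom}$-constant for each configuration in a finite accepting tree. In each session, build the order, write these configurations and derive $\mathrm{Goal}$. Proposition 8(2) gives $F\cup V\notin\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. Single-head rules are lock-free, so this proves 3ExpTime-hardness.

For fixed $d\ge4$, start from an alternating machine with space $2^m$. Such machines characterize 2ExpTime. As positions, use $m$-tuples of the two elements of $\mathrm{El}_0$. Their lexicographic order is defined by $O(m)$ Datalog rules, with one successor rule for each carry position. The rest of the construction is unchanged, and the depth in the rejecting case is now at most 4. ∎

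### 6.4 The Dichotomy

**Corollary 11.** *Let $\mathcal H$ be a family of constant-free heads that includes all constant-free single atoms, and fix $d\ge4$. For rule sets with heads in $\mathcal H$, $d$-boundedness is 2ExpTime-complete if no head in $\mathcal H$ has a lock, and $\Pi^0_1$-complete otherwise.*

*Proof.* Combine Proposition 3 with Theorems 9 and 10. ∎

**Corollary 12.** *For lock-free rule sets, $\delta$-boundedness is decidable for every computable $\delta$. For $\delta=\exp_j$ it is in $(j+3)$-ExpTime, and for $\delta=\exp_0$ it is 3ExpTime-complete, already for single-head rules.*

*Proof.* Apply Theorem 7 with $d=\delta(\|R\|)$. The sets built for 3ExpTime-hardness in Theorem 10 are either $(m+4)$-bounded or non-terminating, and they have more than $m+4$ symbols. ∎

## 7 Discussion

We compare our classes with the $k$-safe sets of Karimi et al. (2020). There, a *$k$-cycle* is a sequence of rules that begins and ends with the same rule, and in which the largest number of occurrences of a rule is $k+1$. It is *active* if it can be carried out by a derivation that is *chained*.

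We read "chained" as explained after their Definition 5. Some subsequence must lead from the first application to the last, with each of its applications using a new atom of the preceding one. Given a skolem acyclicity condition, a rule set is $k$-safe if no $k$-cycle whose rules violate the condition is active.

Our first level already contains rule sets that are not $k$-safe for any $k$.

**Example 3.** Let $r$ be the rule from the introduction, and let $t$ be $P(x),L(x,y)\to P(y)$. The set $\{r,t\}$ is lock-free and 1-bounded, so it lies in $\mathsf{DS}_1$.

The $k$-cycle $(t,r,t,\dots,t)$ is active on a database with an $E$-edge and a long $L$-path that starts in $P$. Its rules include $r$, so they violate every sound skolem acyclicity condition.

In the other direction, no sound criterion can contain all $k$-safe sets as defined above.

**Example 4.** Fix $k\ge1$ and put $m=k+2$. For $i\in\{0,1\}$, take:
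$$\begin{aligned}
g_i:&\quad\textstyle\bigwedge_{j=1}^m\big(Q_i(x,y_j),C_{i,j}(y_j)\big)\to\exists z,z_1,\dots,z_m\ E(x,z),\bigwedge_{j=1}^m\big(P_{1-i}(z,z_j),C_{1-i,j}(z_j)\big)\\
c_i:&\quad P_i(x,y)\to Q_i(x,y)
\end{aligned}$$
Starting from $body(g_0)^\bullet$, apply $g_0$, then $c_1$ exactly $m$ times, then $g_1$, and so on. This derivation is infinite and fair.

A chain from a rule back to itself contains an application of some $g_i$ that feeds an application of $g_{1-i}$, directly or through $c_{1-i}$. The second application must map $x$ to the null $z$ of the first, and each $y_j$ to $z_j$. This requires $m>k+1$ applications of $c_{1-i}$ in between. So no $k$-cycle is active, and the set is $k$-safe.

Under this reading, Theorem 5 and Proposition 8 of that paper, which state that $k$-safe sets are terminating and bounded, need a stronger hypothesis. We therefore compare against boundedness itself. Our hierarchy contains every bounded lock-free set, and so every lock-free $k$-safe set for which their Proposition 8 is correct.

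The second point concerns complexity. Their Proposition 9 and Corollary 11 would place $\exp_0$-boundedness of single-head rules in coN2ExpTime. By our Corollary 12, this is possible only if coN2ExpTime equals 3ExpTime.

## 8 Conclusion and Future Work

We gave a decidable hierarchy of termination conditions for arbitrary existential rules. It captures bounded null depth exactly on lock-free rule sets, and we determined its complexity for fixed $d\ge4$ and for unary $d$. For rule sets with locks it is sound but incomplete. Theorem 9 shows that every sound recursively enumerable criterion shares this incompleteness once a single constant-free head with a lock is admitted alongside single-head rules.

We leave open the exact classification for $d<4$, and for heads with locks that contain constants. Our classes do not cover terminating rule sets with unbounded null depth. We have not implemented the decision procedure, and it would be useful to find restrictions on rule bodies that lower its cost.
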